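# A Design-Free Uniform Confidence Band for the Conditional Average Treatment Effect Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analytic critical value of Lee, Okui and Whang (2017) does not involve the distribution of the covariates, yet its justification requires a smooth covariate density and a smooth conditional variance. We determine its worst-case coverage over all covariate values and all variances. With the Gaussian kernel and a local constant or recentred smoother, this coverage tends to the nominal level in every dimension, and any shortfall is at most a power of the bandwidth $h$. With a compactly supported kernel it is zero, and an uncertainty principle singles out the Gaussian kernel among rapidly decaying ones. For the univariate local linear smoother with the Gaussian kernel, raising the squared critical value by $\log\log(1/h)+O(1)$ is necessary and sufficient. We obtain doubly robust confidence bands that require neither a covariate density nor a continuous variance function.

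## 1. Introduction

This paper asks whether an analytic confidence band for treatment effect heterogeneity remains valid when the covariate distribution is irregular. Let $Y_1,Y_0$ be potential outcomes, $D$ a binary treatment, and $Y=DY_1+(1-D)Y_0$. Treatment is unconfounded given a vector $Z$, and $X\in\mathbb R^d$ is a subvector of $Z$. The parameter is the conditional average treatment effect function (CATEF)
$$g(x)=\mathbb E[Y_1-Y_0\mid X=x],\qquad x\in\mathcal I=\prod_{j=1}^d[a_j,b_j].$$

Lee, Okui and Whang (2017), henceforth LOW, estimate $g$ by smoothing doubly robust pseudo-outcomes. Their critical value $c_h$ depends only on the level $1-\alpha$, the kernel, the bandwidth $h$ and the volume of $\mathcal I$. They derive it by approximating the standardized estimator by a stationary Gaussian field. For this, the density of $X$ and the conditional variance must be nearly constant over a bandwidth.

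Covariates such as age, schooling and income are often rounded or heaped, and then no stationary approximation need exist. The number $c_h$ can still be computed. We ask how low its coverage can be when the covariate values and the variances are arbitrary.

The answer turns on a distinction that is usually treated as technical. LOW assume a compactly supported kernel in their theory and use the Gaussian kernel in their computations. For $d=1$, in the Gaussian model of Section 2.3, we prove the following.

| Kernel | Smoother | Limiting worst-case coverage of $c_h$ | Smallest squared critical value valid for all designs |
|---|---|---|---|
| Gaussian | local constant or recentred | $1-\alpha$ | $c_h^2+o(1)$ |
| Gaussian | local linear | $0$ | $c_h^2+\log\log(1/h)+O(1)$ |
| compact support | local constant or local linear | $0$ | $\infty$ |

The first row holds in every dimension. It says that the uniform homoskedastic design is asymptotically least favourable, so protection against every other design costs nothing in the critical value.

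Earlier justifications of such critical values rest on a stationary approximation (Bickel and Rosenblatt, 1973; Konakov and Piterbarg, 1984). This includes Imai, Qin and Yanagi (2025), who carry $c_h$ over to difference-in-differences with a continuous covariate. Tube formulas (Naiman, 1986; Sun and Loader, 1994) and the multiplier bootstrap (Chernozhukov, Chetverikov and Kato, 2014; Fan et al., 2022) instead calibrate the band to the design at hand. They do not identify the worst design. Patschkowski and Rohde (2019) use a least favourable case for density bands, where the nonstationarity comes from a locally chosen bandwidth. To our knowledge, the worst case over designs has not been determined before.

Our starting point is that the metric of a Gaussian exponential sum is the derivative of its moment map (Malajovich, 2022; Mathis, 2024). We combine this with the parametrization of monotone maps due to Minty (1962). It shows that, for every design, the standardized weights lie in the image of the same flat box under a map that does not increase distances.

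Section 2 defines the estimators, and Section 3 describes the band for $d=1$. Section 4 states the theorems, Section 5 evaluates the bounds in an example, and Section 6 concludes. Appendix A contains the proofs.

## 2. Doubly Robust Estimation under an Arbitrary Design

### 2.1. First stage

Let $\pi,\mu_1,\mu_0$ be working models for the propensity score and the two regressions, evaluated at their pseudo-true parameters. Define
$$\psi=\mu_1(Z)-\mu_0(Z)+\frac{D\{Y-\mu_1(Z)\}}{\pi(Z)}-\frac{(1-D)\{Y-\mu_0(Z)\}}{1-\pi(Z)}.$$
By Lemma 1 of LOW, $\mathbb E[\psi\mid X]=g(X)$ if $0<\pi<1$ and either $\pi$ or $(\mu_1,\mu_0)$ is correct. Write $\hat\psi_i$ for the estimated pseudo-outcome, $U_i=\psi_i-g(X_i)$, and $\sigma_i^2=\operatorname{Var}(U_i\mid X_i)$.

All probabilities are conditional on the $X_i$. The second stage uses only the observations with $X_i\in\mathcal I$, which we number $1,\dots,n$. A *design* is any finite list $(X_i,\sigma_i)_{i\le n}$ with $X_i\in\mathcal I$ and $\sigma_i>0$.

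### 2.2. Second stage

The estimator and its standard error are
$$\hat g(x)=\sum_i w_i(x)\hat\psi_i,\qquad \hat s(x)^2=\sum_i w_i(x)^2\{\hat\psi_i-\hat g(x)\}^2. \tag{2.1}$$
By the Gaussian kernel we mean $K(y)=e^{-|y|^2/2}$. We consider three kinds of weights, each summing to one.

The *local constant* weights are $w_i^0(x)\propto K((X_i-x)/h)$.

For $d=1$, the *local polynomial* weights of order $p$ are $w_i(x)=K((X_i-x)/h)P_x(X_i)$. Here $P_x$ is the polynomial of degree at most $p$ for which $\sum_iw_i(x)(X_i-x)^j=\mathbf 1\{j=0\}$ for $0\le j\le p$. LOW use $p=1$.

For the Gaussian kernel, the *recentred* weights are $w_i(x)=w_i^0(t(x))$, where $t(x)$ minimizes
$$\Lambda_x(t)=\log\sum_iK\Big(\frac{X_i-t}{h}\Big)+\frac{|t-x|^2}{2h^2},\qquad t\in\mathcal I.$$
This function is convex, with gradient $(\bar X(t)-x)/h^2$, where $\bar X(t)=\sum_iw_i^0(t)X_i$. So the weights reproduce linear functions whenever $t(x)$ is interior. Recentring is due to Müller and Song (1993) and Mammen and Marron (1997); see Arroyo and Ortiz (2006) for its entropy interpretation.

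**Lemma 1 (Recentred weights).** *The weights do not depend on the choice of minimizer, and $\{w(x):x\in\mathcal I\}=\{w^0(t):t\in\mathcal I\}$. For every design and every $x\in\{X_1,\dots,X_n\}$,*
$$\operatorname{dist}(x,\partial\mathcal I)\,\Big|\sum_iw_i(x)(X_i-x)\Big|+\frac12\sum_iw_i(x)|X_i-x|^2\le h^2\log n.$$

Thus, for smooth $g$, the smoothing bias is $O(h^2\log n)$ at every observed covariate value away from the boundary.

### 2.3. Worst-case coverage

Let $\xi=(\xi_1,\dots,\xi_n)$ be standard normal, and define
$$B(x)=\frac{\sum_iw_i(x)\sigma_i\xi_i}{\{\sum_iw_i(x)^2\sigma_i^2\}^{1/2}},\qquad \mathcal C_h(u)=\inf\mathbb P\Big(\sup_{x\in\mathcal I}|B(x)|\le u\Big).$$
The infimum is over all $n$ and all designs for which the weights exist on $\mathcal I$.

The process $B$ is exactly the standardized estimation error when $\pi=1/2$, $\mu_j=0$ and $Y_j\mid Z\sim N(0,\sigma^2(X)/4)$, with these nuisance functions known. Theorem 5 covers non-Gaussian outcomes and estimated nuisance functions.

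## 3. An Informal Description of the Design-Free Band

Let $d=1$ and $\mathcal I=[a,b]$. For a univariate kernel, put $\lambda=\int K'^2/\int K^2$. The Gaussian kernel has $\lambda=1/2$.

**Algorithm.**

1. Compute the pseudo-outcomes $\hat\psi_i$.
2. Compute (2.1) with the recentred Gaussian weights and an undersmoothing bandwidth.
3. Take the critical value of LOW, given by
$$c_h^2=2\log\frac{\sqrt\lambda\,(b-a)}{\pi h\log\{1/(1-\alpha)\}}.$$
4. Report $\hat g(x)\pm c_h\hat s(x)$ at the points where no observation dominates and the bias is negligible, in the sense of (4.4).

The reason this works is short. Let $e(t)$ be the unit vector proportional to $(\sigma_iK((X_i-t)/h))_i$. By Naiman's inequality, noncoverage is controlled by the length of the curve $e$. Put $m(t)=\sum_ie_i(t)^2X_i$. For the Gaussian kernel, differentiation gives $|e'(t)|^2=m'(t)/(2h^2)$. Since $m(t)\in[a,b]$,
$$\int_a^b|e'(t)|\,dt\le\frac{\{(b-a)(m(b)-m(a))\}^{1/2}}{\sqrt2\,h}\le\frac{\sqrt\lambda\,(b-a)}{h}.$$
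The last expression is the length in the stationary case. An irregular design can make the curve fast in one place only by making it slow in another. The first inequality is the known bound of a Fisher–Rao length by the square root of the Jeffreys divergence (see Nielsen, 2023).

**Remark 1.** To keep the local linear smoother in step 2, replace $c_h$ by $c_{h,1}$, the largest solution of
$$\Big(1+\frac{\sqrt2}{\pi^{3/2}}\,\frac{b-a}{h}\,c\Big)e^{-c^2/2}=\alpha.$$

## 4. Asymptotic Theory

Let $H_j$ be the probabilists' Hermite polynomials, and put
$$\rho_d(u)=(2\pi)^{-(d+1)/2}H_{d-1}(u)e^{-u^2/2}.$$
For small $h$, let $c_h$ be the largest solution of
$$2\operatorname{mes}(\mathcal I)\,h^{-d}\lambda^{d/2}\rho_d(c)=-\log(1-\alpha), \tag{4.1}$$
where $\operatorname{mes}$ is Lebesgue measure. For $d=1$, this is the value in Section 3. For $d=2,3$, the arXiv version of LOW prints the polynomial factor outside the exponential in its coverage formula, whereas (4.1) puts it inside. The two formulas have the same Gumbel limit.

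### 4.1. The Gaussian kernel

Our main result is the following.

**Theorem 2.** *Let $d\ge1$, and use the Gaussian kernel with local constant or recentred weights. There are $u_0,\kappa>0$, depending only on $d$, such that for all $h>0$ and $u\ge u_0$,*
$$\mathcal C_h(u)\ge\exp\Big\{-2\big(1+e^{-\kappa u^2}\big)\rho_d(u)\prod_{j=1}^d\Big(1+\frac{b_j-a_j}{\sqrt2\,h}\Big)\Big\}. \tag{4.2}$$
*In particular, $\mathcal C_h(c_h)\ge1-\alpha-O(h^{\kappa'})$ for some $\kappa'>0$. Moreover, $\mathcal C_h(c_h)\to1-\alpha$ as $h\to0$.*

**Remark 2.** Given residuals $\hat U_i$ that are not all zero, the studentized Gaussian multiplier bootstrap process has the law of $B$ with $\sigma_i=|\hat U_i|$. Hence, for these smoothers, the bootstrap critical value is at most $c_h+O(h^{\kappa'})$ on every data set.

Local polynomial weights can change sign, and they require a larger critical value.

**Theorem 3.** *Let $d=1$, and use the Gaussian kernel with local polynomial weights of order $p\ge0$.*

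*(a) For all $h,u>0$,*
$$1-\mathcal C_h(u)\le\mathbb P(\chi^2_{p+1}>u^2)+\frac{b-a}{h}\sqrt{\frac{p+1}{2}}\;\frac{(u^2/2)^{p/2}e^{-u^2/2}}{\pi\,\Gamma(1+p/2)}. \tag{4.3}$$

*(b) If $p=1$, then $\mathcal C_h(c_h)\to0$ as $h\to0$, and*
$$\inf\{u^2:\mathcal C_h(u)\ge1-\alpha\}=2\log(1/h)+\log\log(1/h)+O(1).$$

We write $c_{h,p}$ for the largest $u$ at which the right side of (4.3) equals $\alpha$.

### 4.2. Other kernels

**Theorem 4.** *Let $d=1$, and use local constant or local linear weights. Let $K\not\equiv0$ be nonnegative, symmetric and absolutely continuous. Suppose that $K(y)\le Ce^{-\beta y^2}$ and $|K'(y)|\le Ce^{-y^2/C}$ for some $\beta,C>0$.*

*(a) Unless $K(y)$ is proportional to $e^{-\beta y^2}$,*
$$\limsup_{h\to0}\mathcal C_h(c_h)<(1-\alpha)^{\sqrt{\beta/\lambda}}.$$

*(b) If $K$ has compact support, then for all sufficiently small $h$, $\mathcal C_h(u)=0$ for every $u$.*

The Gaussian kernel with a given value of $\lambda$ is $e^{-\lambda y^2}$. By (a) with $\beta=\lambda$, any other kernel with the same $\lambda$ that decays at least this fast loses the nominal level. Some tail condition is needed. For $K(y)=e^{-|y|}$, the local constant curve has speed at most $1=\sqrt\lambda$, so $c_h$ is asymptotically valid by Lemma 7 below.

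**Remark 3.** The designs that prove Theorems 3(b) and 4 have extreme variances. The failure of $c_h$ does not depend on this feature, as two examples in the appendix show.

1. For a compactly supported kernel, the limiting coverage can be made arbitrarily small with uniformly spaced covariates and variances between two constants that do not depend on $h$.
2. For the Gaussian local linear smoother, there are homoskedastic designs with limiting coverage at most $(1-\alpha)^{\sqrt{7/5}}$.

These examples do not contradict LOW, whose design is fixed and smooth.

### 4.3. The feasible band

**Assumption 1.** There are constants $M\ge1$, $q\ge4$, $\gamma\in(1/q,1/2)$ and $\epsilon>0$ for which the following hold.

1. The $U_i$ are independent, with $\mathbb EU_i=0$, $\mathbb EU_i^2\ge1/M$ and $\mathbb E|U_i|^q\le M$.
2. The function $g$ has a version on $\mathcal I$ whose first and second derivatives are bounded by $M$.
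3. The bandwidth is nonrandom given the $X_i$, and $n^{-1}\le h\le n^{-\epsilon}$.

Let $r_n$ be a nonrandom tolerance for the first-stage error, and let $\|w\|^2=\sum_iw_i^2$. Define $\mathcal I_n$ as the set of $x\in\mathcal I$ at which $w=w(x)$ satisfies
$$\max_i|w_i|\le n^{-\gamma}\|w\|,\qquad\Big|\sum_iw_i(X_i-x)\Big|+\sum_i|w_i|\big(|X_i-x|^2+r_n\big)\le n^{-\epsilon}\|w\|. \tag{4.4}$$
This set can be computed from the covariates.

**Theorem 5.** *Let Assumption 1 hold, and use the Gaussian kernel. Take $c=c_h$ for local constant or recentred weights, and $c=c_{h,p}$ for local polynomial weights with $d=1$. There are $C,\kappa>0$, not depending on the design, such that for all large $n$,*
$$\mathbb P\big(|\hat g(x)-g(x)|\le c\,\hat s(x)\text{ for all }x\in\mathcal I_n\big)\ge1-\alpha-Cn^{-\kappa}-\mathbb P\Big(\max_i|\hat\psi_i-\psi_i|>r_n\Big).$$

**Remark 4.** Suppose only that $\sum_iK((X_i-t)/h)\asymp nh^d$ uniformly on $\mathcal I$. This allows rounding to a grid of spacing $O(h)$, as well as heaping on such a grid. The inequality $\Lambda_x(t(x))\le\Lambda_x(x)$ gives $|t(x)-x|=O(h)$. Also, every cube of side $h$ contains $O(nh^d)$ observations. Outside a boundary strip of width $O(h)$, the recentred weights therefore satisfy
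$$\sum_iw_i(X_i-x)=0,\qquad\sum_iw_i|X_i-x|^2=O(h^2),\qquad\max_iw_i\asymp\|w\|^2\asymp(nh^d)^{-1}.$$
Let $q=4$ and $h=n^{-\eta}$. Then (4.4) holds there, for suitable $\gamma$ and $\epsilon$, if $1/(d+4)<\eta<1/(2d)$ and $r_n(nh^d)^{1/2}$ is polynomially small. These are the rate conditions of LOW.

**Remark 5.** At an atom of fixed positive probability, $\|w\|$ is of order $n^{-1/2}$. A parametric first stage need not be negligible there, and the term $r_n$ in (4.4) excludes such points. This restriction comes from the first stage and not from the critical value.

## 5. A Numerical Illustration

LOW study the effect of smoking on birth weight as a function of the mother's age. For their North Carolina sample, $\mathcal I=[15,35]$ and $h$ is about $0.2$. If age is recorded in whole years, neighbouring values are five bandwidths apart.

With $(b-a)/h=100$ and $\alpha=0.05$, we have $c_h=3.49$. By (4.3) with $p=0$, the Gaussian-model coverage of the local constant or recentred band is at least $0.948$. This holds for every sample size, every age distribution and every variance function.

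The values that guarantee $0.95$ for local linear and local quadratic smoothing are $c_{h,1}=3.90$ and $c_{h,2}=4.21$. Thus the local linear critical value must rise by at most 12%. These figures are evaluations of (4.3), and we have not reanalysed the data. They do not include the small-sample effect of estimating standard errors, on which see Imai (2026).

## 6. Conclusion

With the Gaussian kernel and a local constant or recentred smoother, the critical value derived under stationarity is asymptotically the smallest one that is valid for every design. Local linear smoothing requires a slightly larger value, and a compactly supported kernel admits none. The constant in the $O(1)$ term of Theorem 3(b), and the sharpness of (4.3) for $p\ge2$, remain open.

## Appendix A. Proofs

The letters $C,c_0,\kappa$ denote positive constants that may change from line to line. We write $\phi$ and $\bar\Phi$ for the standard normal density and tail, and $\|\cdot\|$ also for the $L^2$ norm. We use five standard results.

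**(T1)** For a centred Gaussian measure, the measure of an intersection of symmetric closed convex sets is at least the product of their measures (Royen, 2014).

**(T2)** Let $V$ be a nondegenerate centred Gaussian vector with unit variances and correlations $r_{st}$. Then (Plackett, 1954)
$$\frac{\partial}{\partial r_{st}}\mathbb P(\max_kV_k\le u)=\varphi(u,r_{st})\,\mathbb P\big(\max_{k\ne s,t}V_k\le u\mid V_s=V_t=u\big),\qquad\varphi(u,r)=\frac{e^{-u^2/(1+r)}}{2\pi\sqrt{1-r^2}}.$$

**(T3)** Let $F$ be a continuous centred Gaussian field with $\|F_s-F_t\|\le|s-t|$. For each $t$ and small $\delta$, the Sudakov–Fernique and Borell–TIS inequalities give
$$\mathbb P\Big(\sup_{s:\,|s-t|\le\delta}|F_s-F_t|>\delta^{1/2}\Big)\le2e^{-1/(4\delta)}.$$

**(T4)** Let $G$ be a continuous centred stationary Gaussian field whose covariance is square integrable and equals $1-\lambda|s|^2/2+o(|s|^2)$ near zero. Suppose that $T,u_T\to\infty$ and $2\operatorname{mes}(T\mathcal I)\lambda^{d/2}\rho_d(u_T)\to\tau\in(0,\infty)$. Then $\mathbb P(\sup_{T\mathcal I}|G|\le u_T)\to e^{-\tau}$ (Bickel and Rosenblatt, 1973; Rosenblatt, 1976).

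**(T5)** Let $\xi_i^*$ be independent, with mean zero, variance one and bounded $q$th moments, $q\ge4$. Let $a_1,\dots,a_N\in\mathbb R^n$ be unit vectors with entries at most $n^{-\gamma}$ in absolute value. The Kolmogorov distance between $\max_j|\langle a_j,\xi^*\rangle|$ and $\max_j|\langle a_j,\xi\rangle|$ is at most
$$C\{n^{-2\gamma}\log^7(Nn)\}^{1/6}+C\{n^{2/q-2\gamma}\log^3(Nn)\}^{1/3}.$$
This is Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017), with their $B_n=Cn^{1/2-\gamma}$.

**Proof of Lemma 1.** Put $\ell_i=\{(t-x)^\top(X_i-x)-|X_i-x|^2/2\}/h^2$. Then $\Lambda_x(t)=\log\sum_ie^{\ell_i}$ and $w_i^0(t)=e^{\ell_i-\Lambda_x(t)}$.

If $\Lambda_x$ is constant on a segment with direction $v$, its second derivative along $v$ vanishes. Then $v^\top X_i$ does not depend on $i$, so the weights are constant on the segment. Any $t\in\mathcal I$ minimizes $\Lambda_x$ for $x=\bar X(t)\in\mathcal I$. This proves the first two claims.

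Let $x$ be a sample point and $t=t(x)$. One $\ell_i$ is zero, so $\Lambda_x(t)\ge0$ and
$$\sum_iw_i\ell_i=\Lambda_x(t)+\sum_iw_i\log w_i\ge-\log n.$$
Optimality gives $(\bar X(t)-x)^\top(t'-t)\ge0$ for all $t'\in\mathcal I$. Minimizing over the ball with centre $x$ and radius $\operatorname{dist}(x,\partial\mathcal I)$ yields
$$(t-x)^\top(\bar X(t)-x)\le-\operatorname{dist}(x,\partial\mathcal I)\,|\bar X(t)-x|.$$
Substituting this into $\sum_iw_i\ell_i$ completes the proof. ∎

In the proofs of Theorems 2–4 we measure distance in bandwidths. Put $y_i=X_i/h$ and $\mathcal J=\mathcal I/h$.

**Lemma 6.** *Let $y_i\in\mathcal J$, and let $k_i$ be real numbers, not all zero. Let $e(t)$ be the unit vector obtained by normalizing $(k_ie^{-|y_i-t|^2/2})_i$. There is a diffeomorphism $S$ of $\mathbb R^d$ such that $S(\mathcal J)\subset\mathcal J$ and $e\circ S^{-1}$ is Lipschitz with constant $2^{-1/2}$. For $d=1$, the length of $e$ over $\mathcal J$ is therefore at most $\operatorname{mes}(\mathcal J)/\sqrt2$.*

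**Proof.** Let $m(t)$ and $\Sigma(t)$ be the mean and covariance matrix of the $y_i$ under the probabilities $e_i(t)^2$. Differentiation gives $\nabla e_i=e_i(y_i-m)$. Hence, for $v\in\mathbb R^d$,
$$|\partial_ve|^2=v^\top\Sigma v,\qquad\partial_vm=2\Sigma v.$$
Define $S(t)=\{t+m(t)\}/2$. Since $m(t)\in\mathcal J$ and $\mathcal J$ is convex, $S(\mathcal J)\subset\mathcal J$. The Jacobian of $S$ is $\frac12I+\Sigma$. So $S$ is the gradient of a smooth strongly convex function, and hence a diffeomorphism. Finally,
$$|\partial_vS|^2=\big|(\tfrac12I+\Sigma)v\big|^2=2v^\top\Sigma v+\big|(\tfrac12I-\Sigma)v\big|^2\ge2|\partial_ve|^2.\qquad∎$$

The image of $e$ can be arbitrarily curved. Error bounds for the tube formula, such as those of Taylor, Takemura and Adler (2005), depend on a critical radius and are not uniform over designs. The next lemma uses only the Lipschitz constant.

**Lemma 7.** *There are $u_0,\kappa>0$, depending only on $d$, with the following property. Let $F$ be a continuous centred Gaussian field on $\prod_j[0,T_j]$, with unit variance and $\|F_s-F_t\|\le|s-t|$. Then, for $u\ge u_0$,*
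$$\mathbb P(\sup|F|\le u)\ge\exp\Big\{-2(1+e^{-\kappa u^2})\rho_d(u)\prod_j(1+T_j)\Big\}.$$

**Proof.** Put $\delta=\exp\{-u^2/(1024(4d+1))\}$ and $u_1=u-\delta^{1/2}$. First consider a sub-box $Q$ with sides $L_j\le1/\delta$. Choose a $\delta$-net $\mathcal G\subset Q$ with at most $C\delta^{-2d}$ points.

*Step 1: comparison on the net.* Let $G$ be a stationary Gaussian field with covariance $e^{-|s|^2/2}$. Let $\zeta_s$, $s\in\mathcal G$, be standard normal, and take $F$, $G$ and the $\zeta_s$ independent. For $0\le\tau<1$, define on $\mathcal G$
$$\tilde G_s=\sqrt{1-\delta^2}\,G_s+\delta\zeta_s,\qquad V=\sqrt\tau\,F+\sqrt{1-\tau}\,\tilde G.$$
Then $V$ is nondegenerate and $\|V_s-V_t\|^2\le|s-t|^2+2\delta^2$.

Differentiate $\mathbb P(\max V\le u_1)$ in $\tau$ using (T2). A pair $s\ne t$, at distance $\ell=|s-t|$, contributes a negative term only if
$$\mathbb EF_sF_t<(1-\delta^2)e^{-\ell^2/2}. \tag{A.1}$$
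For such a pair, $r=\mathbb EV_sV_t\le(1-\delta^2)e^{-\ell^2/2}$. We claim that its term is at most $C\delta^{-1}e^{-u^2/2-u^2/512}$ in absolute value.

If $\ell>1/3$, then $r<0.95$. The claim follows because $\varphi(u_1,r)$ increases in $r$ when $u_1\ge1$, and $1/1.95>1/2+1/512$.

Suppose that $\ell\le1/3$. Since $\mathbb EF_sF_t\ge1-\ell^2/2$, (A.1) implies $\delta^2e^{-\ell^2/2}\le\ell^4/8$, and so $\delta\le\ell^2/2$. Choose $k\in\mathcal G$ within $\delta$ of $(s+t)/2$. It differs from $s$ and $t$. Put $A=(V_s+V_t)/2$ and $\Delta=V_k-A$. We have $\|V_s-V_t\|^2\ge\ell^2-\ell^4/4$, so the parallelogram law gives
$$\|\Delta\|^2=\tfrac12\|V_k-V_s\|^2+\tfrac12\|V_k-V_t\|^2-\tfrac14\|V_s-V_t\|^2\le3\delta^2+\frac{\ell^4}{16}\le\ell^4.$$
From $\|A+\Delta\|=1$ and $\|A\|^2=1-\frac14\|V_s-V_t\|^2$, we obtain
$$2\,\mathbb EA\Delta=\tfrac14\|V_s-V_t\|^2-\|\Delta\|^2\ge\frac{\ell^2}4-\frac{17\ell^4}{16}\ge\frac{\ell^2}8.$$
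The variables $A$ and $V_s-V_t$ are independent. Given $V_s=V_t=u_1$, the variable $\Delta$ is therefore normal, with mean at least $u_1\ell^2/16$ and standard deviation at most $\ell^2$. Thus
$$\mathbb P(V_k\le u_1\mid V_s=V_t=u_1)\le e^{-u_1^2/512}.$$
Also $0\le r\le1-\delta^2$, so $\varphi(u_1,r)\le\delta^{-1}e^{-u_1^2/2}$. This proves the claim.

Summing over at most $C\delta^{-4d}$ pairs and integrating in $\tau$ gives
$$\mathbb P(\max_{\mathcal G}F>u_1)\le\mathbb P(\max_{\mathcal G}\tilde G>u_1)+Ce^{-u^2/2-u^2/1024}.$$
Apply (T3) at each net point, and a union bound to $\max_s\delta|\zeta_s|$. This yields
$$\mathbb P(\sup_QF>u)\le\mathbb P(\sup_QG>u-2\delta^{1/2})+Ce^{-u^2/2-u^2/1024}. \tag{A.2}$$

*Step 2: the stationary field.* The maximum of $G$ on $Q$ is attained at a vertex or at a critical point of its restriction to an open face. On a face of dimension $j\ge1$, the Hessian is $\Xi-GI$. Here $\Xi$ is a Gaussian orthogonal ensemble matrix, independent of $(G,\nabla G)$, with $\mathbb E\det(zI-\Xi)=H_j(z)$. By the Kac–Rice formula (Adler and Taylor, 2007, Chapter 11), the expected number of critical points above $u$ per unit volume is
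$$(2\pi)^{-j/2}\int_u^\infty\mathbb E|\det(zI-\Xi)|\,\phi(z)\,dz=\rho_j(u)\{1+O(e^{-c_0u^2})\}.$$
The equality holds because the determinant is positive unless the operator norm of $\Xi$ is at least $z$.

For large $u$ and $j<d$, this intensity is at most $2^{j-d}\rho_d(u)$. The same bound holds for $\bar\Phi(u)$ at the vertices, with $j=0$. Sum over the faces and use $\rho_d(u-2\delta^{1/2})=\rho_d(u)\{1+O(u\delta^{1/2})\}$. By (A.2) and symmetry,
$$p_Q:=\mathbb P(\sup_Q|F|>u)\le2(1+e^{-\kappa u^2})\rho_d(u)\prod_j(1+L_j).$$
In particular, $p_Q\le e^{-u^2/4}$.

*Step 3: combining boxes.* Cut the $j$th side of the whole box into $N_j=\lceil\delta T_j\rceil$ equal parts. By (T1),
$$\mathbb P(\sup|F|\le u)\ge\prod_Q(1-p_Q)\ge\exp\Big\{-(1+e^{-u^2/4})\sum_Qp_Q\Big\}.$$
Moreover, $\sum_Q\prod_j(1+L_j)=\prod_j(N_j+T_j)\le(1+\delta)^d\prod_j(1+T_j)$. Decreasing $\kappa$ completes the proof. ∎

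Upper bounds on $\mathcal C_h$ come from limits of designs. Let $f$ and $\sigma$ be positive, bounded and piecewise continuous on $\mathcal J$. Fix $h$, let the empirical distribution of the $y_i$ converge to a density proportional to $f$, and set $\sigma_i=\sigma(y_i)$. The finite-dimensional distributions of $B$ converge to those of $B_{f,\sigma}(s)=\int e_s\,dW$, where $W$ is white noise. The function $e_s$ is the $L^2(\mathcal J)$-normalization of
$$K(y-s)\sigma(y)\sqrt{f(y)}\qquad\text{or}\qquad K(y-s)\{S_2(s)-S_1(s)(y-s)\}\sigma(y)\sqrt{f(y)},$$
for local constant and local linear weights respectively. Here $S_j(s)=\int_{\mathcal J}(y-s)^jK(y-s)f(y)\,dy$. Hence, for every finite $\mathcal G\subset\mathcal J$,
$$\mathcal C_h(u)\le\mathbb P\big(\max_{\mathcal G}|B_{f,\sigma}|\le u\big). \tag{A.3}$$

**Lemma 8.** *Under the conditions of Theorem 4, let $K_\theta(y)=K(y)e^{\theta y}$ and $\lambda(\theta)=\|K_\theta'\|^2/\|K_\theta\|^2$. For every real $\theta$,*
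$$\limsup_{h\to0}\mathcal C_h(c_h)\le(1-\alpha)^{\sqrt{\lambda(\theta)/\lambda}}.$$
*For local constant Gaussian weights in any dimension, $\limsup_{h\to0}\mathcal C_h(c_h)\le1-\alpha$.*

**Proof.** Take $f=1$ and $\sigma(y)=e^{\theta y}$, with $\theta=0$ for the second claim. Let $\mathcal J'$ be $\mathcal J$ shrunk about its centre by the factor $1-h^{1/2}$. Its distance from $\partial\mathcal J$ is of order $h^{-1/2}$.

For $s\in\mathcal J'$, the tail bound on $K$ shows that $e_s$ is within $O(e^{-c_0/h})$ of $K_\theta(\cdot-s)/\|K_\theta\|$ in $L^2$. In the local linear case we also use $S_1(s)=O(e^{-c_0/h})$, which follows from the symmetry of $K$.

Let $G_\theta$ be the stationary field with this integrand, and let $\mathcal G\subset\mathcal J'$ be a grid of mesh $h$. By a union bound and (T3),
$$\max_{\mathcal G}|B_{f,\sigma}|=\sup_{\mathcal J'}|G_\theta|+o_p(1/c_h).$$
Now apply (A.3), and (T4) with $\lambda(\theta)$ in place of $\lambda$. ∎

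**Proof of Theorem 2.** By Lemma 1, it suffices to treat local constant weights. Apply Lemma 6 with $k_i=\sigma_i$, and put
$$F_s=\big\langle e(S^{-1}(\sqrt2\,s)),\xi\big\rangle,\qquad s\in\mathcal J/\sqrt2.$$
This field satisfies the conditions of Lemma 7. Since $S(\mathcal J)\subset\mathcal J$, we have $\sup|B|\le\sup|F|$, which proves (4.2).

The polynomial bound follows from (4.1) and $c_h^2\sim2d\log(1/h)$. Lemma 8 gives the matching upper limit. ∎

**Proof of Theorem 3(a).** Translate so that $\mathcal J=[0,T]$, where $T=(b-a)/h$. Put $v_j(t)=(\sigma_iK(y_i-t)y_i^j)_i$. The weights exist only if there are at least $p+1$ distinct $y_i$. So $\mathcal V(t)=\operatorname{span}(v_0,\dots,v_p)$ has dimension $p+1$. Let $e_0,\dots,e_p$ be its Gram–Schmidt basis. The vector $(w_i\sigma_i)_i$ lies in $\mathcal V(t)$, and hence
$$|B(t)|\le R(t):=\Big\{\sum_{j=0}^p\langle e_j(t),\xi\rangle^2\Big\}^{1/2}.$$

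Since $v_j'=v_{j+1}-tv_j$, we have $e_j'\in\mathcal V$ for $j<p$. Let $\nu(t)$ be the component of $e_p'$ orthogonal to $\mathcal V$. The curve $e_0\wedge\dots\wedge e_p$ then has speed $|\nu|$.

This curve is the normalization of $v_0\wedge\dots\wedge v_p$. The coordinate of the latter at a set $A$ of $p+1$ indices is
$$\prod_{\substack{i<j\\ i,j\in A}}(y_j-y_i)\prod_{i\in A}\sigma_iK(y_i-t)=k_A\,e^{-(p+1)(\bar y_A-t)^2/2}.$$
Here $\bar y_A\in\mathcal J$ is the average of the $y_i$ over $A$, and $k_A$ does not depend on $t$. So the curve is itself a Gaussian kernel curve, for the design of subset averages. Lemma 6, after rescaling by $\sqrt{p+1}$, gives
$$\int_0^T|\nu(t)|\,dt\le T\sqrt{(p+1)/2}. \tag{A.4}$$

We finish with an upcrossing bound of the type in Davies (1987). The matrix $(\langle e_j',e_k\rangle)$ is antisymmetric, so $RR'=\langle e_p,\xi\rangle\langle\nu,\xi\rangle$. For fixed $t$, the variables $R$, $\langle e_p,\xi\rangle/R$ and $\langle\nu,\xi\rangle$ are independent. The second is a coordinate of a uniform point on the unit sphere of $\mathbb R^{p+1}$. Therefore
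$$\mathbb E[(R')^+\mid R]=\frac{|\nu|}{\sqrt{2\pi}}\cdot\frac{\Gamma((p+1)/2)}{\sqrt\pi\,\Gamma(1+p/2)}.$$
Let $\chi$ be smooth and nondecreasing, equal to $0$ below $u-\eta$ and to $1$ above $u$. Then
$$\mathbf 1\{\sup R>u\}\le\chi(R(0))+\int_0^T\chi'(R)(R')^+\,dt.$$
Take expectations and let $\eta\downarrow0$. The density of $R(t)$ at $u$ is $u^pe^{-u^2/2}/\{2^{(p-1)/2}\Gamma((p+1)/2)\}$. Together with (A.4), this gives (4.3). ∎

**Proof of Theorem 3(b).** Part (a) gives the upper bound on the critical value. For the lower bound, normalize $K=\phi$ and set
$$\omega=\sqrt{\log T},\qquad\theta=\sqrt T,\qquad f(y)=1+\tfrac12\cos\omega y,\qquad\sigma(y)=e^{\theta y}/\sqrt{f(y)}.$$

*Step 1: the weights rotate rapidly.* First compute the integrals over $\mathbb R$ rather than $\mathcal J$. Since $e^{-\omega^2/2}=1/\theta$, we have $S_1(s)=-\omega\sin(\omega s)/(2\theta)$. Also $S_2(s)\in[1/2,3/2]$. With $z=y-s-\theta$, the integrand of $B_{f,\sigma}(s)$ is a positive multiple of
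$$\Big(S_2(s)+\frac\omega2\sin\omega s\Big)K(z)+\frac{\omega\sin\omega s}{2\theta}\,zK(z).$$
This function has norm at least $c_0/\theta$. For $s\in[T/4,3T/4]$, restricting the integrals to $\mathcal J$ therefore changes its normalization by $O(e^{-c_0T^2})$ in $L^2$.

Let $\eta_0=K/\|K\|$ and $\eta_1(z)=-\sqrt2\,z\eta_0(z)$, which are orthonormal. The normalized integrand is $E(s+\theta,\vartheta(s))$ for an angle $\vartheta(s)$, where
$$E(t,\vartheta)=\cos\vartheta\;\eta_0(\cdot-t)+\sin\vartheta\;\eta_1(\cdot-t).$$
Let $\omega s$ run through $[(2l+1)\pi,(2l+\frac32)\pi]$ for an integer $l$. The coefficient of $\eta_1$ starts at zero and is then positive. The coefficient of $\eta_0$ starts positive and ends negative, provided $\omega>3$. So $\vartheta(s)$ takes every value in $[0,\pi/2]$.

In each such range of $s$ contained in $[T/4,3T/4]$, choose points $s_{lj}$ with
$$\vartheta(s_{lj})=\frac\pi4+\frac j{2\omega},\qquad1\le j\le\lfloor\omega\rfloor.$$
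The number of points is of exact order $T\log T$. Let $B_{lj}$ be the corresponding standard normal variables, computed over $\mathbb R$.

*Step 2: the chosen points are separated.* On $\mathbb R\times[\pi/4,\pi/2]$, the map $E$ is injective, because $E$ is a Gaussian centred at $t$ times a linear polynomial. It is also an immersion. Indeed, the polynomial factor of $\partial_tE$ has degree exactly two, while that of $\partial_\vartheta E$ is nonzero and has degree at most one. Inner products depend on $t,t'$ only through $t-t'$, and they are $O(e^{-|t-t'|})$.

By compactness, and since $|s_{lj}-s_{l'j'}|\ge|l-l'|/\omega$, the correlation $r$ of $B_{lj}$ and $B_{l'j'}$ satisfies
$$1-r\ge c_0\min\Big\{1,\frac{(l-l')^2+(j-j')^2}{\omega^2}\Big\}. \tag{A.5}$$

*Step 3: a second moment bound.* Fix $A>0$, and let $v^2=2\log T+\log\log T-A$. Let $N$ count the $B_{lj}$ that exceed $v$. Then $\liminf\mathbb EN\ge c_0e^{A/2}$, with $c_0$ independent of $A$.

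The probability that two of the variables both exceed $v$ is at most
$$\bar\Phi\big(v\sqrt{2/(1+r)}\big)\le\bar\Phi(v)\,e^{-v^2(1-r)/4}.$$
By (A.5) and $v\ge\omega$, the pairs with $|s_{lj}-s_{l'j'}|\le\log T$ contribute to $\operatorname{Var}N$ at most
$$\mathbb EN\Big\{\sum_{l,j\in\mathbb Z}e^{-c_0(l^2+j^2)}+CT^{-c_0}\log^2T\Big\}\le C\,\mathbb EN.$$
The remaining pairs have $|r|\le C/T$. By (T2), they contribute $O\big((T\log T)^2\,T^{-1}e^{-v^2}\big)=o(1)$.

Chebyshev's inequality now gives $\limsup\mathbb P(N=0)\le Ce^{-A/2}$. By (A.3) and the truncation bound in Step 1,
$$\limsup_{h\to0}\mathcal C_h(v-1/v)\le Ce^{-A/2}.$$
Choosing $A$ with $Ce^{-A/2}<1-\alpha$ gives the lower bound on the critical value. For every $A$ we eventually have $c_h\le v-1/v$, so $\mathcal C_h(c_h)\to0$. ∎

**Proof of Theorem 4.** (a) Put $L(\theta)=\log\|K_\theta\|^2$. The probability density $K_\theta^2/\|K_\theta\|^2$ has variance $L''(\theta)/4$. Heisenberg's inequality therefore gives $\lambda(\theta)\ge1/L''(\theta)$. The tail condition gives $L(\theta)\le\theta^2/(2\beta)+C$.

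Suppose that $\lambda(\theta)\le\beta$ for all $\theta$. Then $L(\theta)-\theta^2/(2\beta)$ is convex and bounded above on $\mathbb R$, and hence constant. By uniqueness of Laplace transforms, $K(y)$ is proportional to $e^{-\beta y^2}$. For any other kernel, $\lambda(\theta)>\beta$ for some $\theta$, and Lemma 8 applies.

(b) Rescale so that the support of $K$ lies in $[-1,1]$, and let $\mathcal J=[0,T]$ with $T>2$. For $f=1$ and $\sigma(y)=e^{\theta y}$, we have $B_{f,\sigma}=G_\theta$ on $[1,T-1]$. As $\theta\to\infty$, the density $K_\theta^2/\|K_\theta\|^2$ concentrates at the right endpoint of the support of $K$. So the correlation of $G_\theta$ at each fixed nonzero lag tends to zero. By (A.3), $\mathcal C_h(u)\le\mathbb P(|\xi_1|\le u)^N$ for every $N$. ∎

**Proof of the claims in Remark 3.** For the first claim, let the support of $K$ lie in $[-1,1]$. Take $f=1$ and $\sigma(y)=e^{\theta(y\bmod4)}$. Let $\mathcal A$ be the union of the intervals $[4l+1,4l+3]$ for which $[4l,4l+4]\subset\mathcal J$. Then $B_{f,\sigma}=G_\theta$ on $\mathcal A$, and $\mathcal A\cup(\mathcal A+2)$ is an interval of length $T+O(1)$. By stationarity, (T1) and (T4),
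$$\mathbb P\big(\sup_{\mathcal A}|G_\theta|\le c_h\big)^2\le(1-\alpha)^{\sqrt{\lambda(\theta)/\lambda}}+o(1).$$
Finally, $\lambda(\theta)\ge1/L''(\theta)\to\infty$ as $\theta\to\infty$.

For the second claim, take $\sigma=1$ and $f(y)=e^{\sqrt2y}$. Computed over $\mathbb R$, $S_2/S_1=3/\sqrt2$. The integrand is then proportional to $2\eta_0+\eta_1$, translated by $s+1/\sqrt2$. Since $\|2\eta_0'+\eta_1'\|^2/5=7/10$, the proof of Lemma 8 gives the bound $(1-\alpha)^{\sqrt{7/5}}$. ∎

**Proof of Theorem 5.** We may assume that $\mathcal I_n$ is not empty, and then (4.4) implies $r_n\le n^{-\epsilon}$. Put $s(x)^2=\sum_iw_i^2\sigma_i^2$, which is of exact order $\|w\|^2$. Put $a(x)=(w_i\sigma_i/s(x))_i$ and $\xi_i^*=U_i/\sigma_i$.

On the event $\max_i|\hat\psi_i-\psi_i|\le r_n$, Taylor's theorem and (4.4) give
$$|\hat g(x)-g(x)|/s(x)\le|\langle a(x),\xi^*\rangle|+Cn^{-\epsilon},\qquad x\in\mathcal I_n. \tag{A.6}$$

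Next put $p_i=w_i^2/\|w\|^2$, and define the seminorm $\operatorname{sd}(z)=\min_\mu\{\sum_ip_i(z_i-\mu)^2\}^{1/2}$. By (4.4),
$$\sum_ip_i^2\le n^{-2\gamma},\qquad\sum_ip_i|X_i-x|^2\le n^{-\gamma-\epsilon}.$$
On the same event, therefore,
$$\hat s(x)/\|w\|\ge\operatorname{sd}(\hat\psi)\ge\operatorname{sd}(U)-Cn^{-(\gamma+\epsilon)/2}-r_n. \tag{A.7}$$

The set $\{a(x):x\in\mathcal I_n\}$ contains an $n^{-3}$-net with at most $n^C$ points. For local constant and recentred weights, this follows from Lemma 6 and $h\ge1/n$. For local polynomial weights, it follows from (A.4), because the derivative of the projection onto $\mathcal V(t)$ has operator norm $|\nu(t)|$.

Let $\gamma'=(\gamma+1/q)/2$. Outside an event of probability at most $Mn^{1-q\gamma'}$, we have $\max_i|U_i|\le n^{\gamma'}$. The vector $(p_i)$ is a Lipschitz function of $a(x)$ with values in $\ell^1$. So moving to the nearest net point changes each of $\langle a,\xi^*\rangle$, $\sum_ip_iU_i$ and $\sum_ip_iU_i^2$ by $O(n^{-2})$.

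At each net point, the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and a Chernoff bound give
$$\mathbb P\Big(\sum_ip_iU_i^2\le\sum_ip_i\sigma_i^2-t\Big)\le e^{-c_0t^2n^{2\gamma}}.$$
The sum $\sum_ip_iU_i\mathbf 1\{|U_i|\le n^{\gamma'}\}$ has mean $O(n^{-\gamma'(q-1)})$. By Hoeffding's inequality, it deviates from its mean by more than $t$ with probability at most $2\exp(-t^2n^{2(\gamma-\gamma')}/2)$.

Take $t=n^{-(\gamma-\gamma')/2}$ and apply a union bound over the net. Since $\operatorname{sd}(U)^2=\sum_ip_iU_i^2-(\sum_ip_iU_i)^2$, (A.7) gives
$$\hat s(x)\ge(1-Cn^{-\kappa})\,s(x)\qquad\text{for all }x\in\mathcal I_n,$$
outside a further event of probability at most $Cn^{-\kappa}$.

We have $c=O(\sqrt{\log n})$. By (A.6), outside the exceptional events, the band covers $g$ on $\mathcal I_n$ whenever the maximum of $|\langle a,\xi^*\rangle|$ over the net is at most $c-Cn^{-\kappa}$. By (T5) and $\gamma>1/q$, this has probability at least
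$$\mathcal C_h(c-Cn^{-\kappa})-Cn^{-\kappa}.$$
Since $h\le n^{-\epsilon}$, the explicit bounds (4.2) and (4.3) show that this is at least $1-\alpha-Cn^{-\kappa}$, after decreasing $\kappa$. ∎
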